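# DISCOUNTED OPTIMALITY OF THE WHITTLE INDEX RULE FOR IDENTICAL REINITIALISING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

We study restless bandits in which an arm becomes less likely to be completed while it is kept active, returns to its initial state after one passive slot, and leaves the system on completion. Villar introduced such a model for the detection of reactive targets and proved that the Whittle index rule is optimal when rewards are not discounted. We prove that, for identical arms that all start in the initial state, the rule is exactly optimal for every discount factor in (0,1), any number of arms and sensors, any nonnegative activation cost, and any strictly decreasing sequence of completion probabilities. We also prove discounted optimality for heterogeneous arms that share their initial completion probability and have a positive index only in the initial state. For arbitrary heterogeneous arms we bound the suboptimality gap by a term of order $1-\beta$ as the discount factor $\beta$ tends to one. Two examples with two arms show that this order is exact.

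## 1. INTRODUCTION

A target that notices a sensor may stay hidden for as long as it is being watched. Each unsuccessful look then makes the next one less promising, and the controller can gain by looking away. When several such targets share a limited number of sensors, the controller must decide which sites to search, and also whether to leave some sensors idle.

This is a multi-armed restless bandit problem (MARBP). Such problems are intractable in general [7], and the usual heuristic is the index rule of Whittle [13]. Under suitable conditions that rule is asymptotically optimal for the average criterion as the number of arms grows [8,11]. Exact optimality with finitely many arms is much rarer. The best-known cases concern identical, positively correlated two-state channels, for which the Whittle rule coincides with the myopic rule [1,2,4]. See [6, Sections 7 and 8] for a survey.

The closest work to ours is that of Villar [9], who formulated the detection problem above as a MARBP with *reinitialising* arms. She established indexability and computed the index. She then proved [9, Theorem 4.2] that the Whittle rule is optimal, even for heterogeneous arms, when $\beta=1$. Under that criterion delay costs nothing, so the optimal value does not depend on the number of sensors. Indeed, as noted in [9], if sensing is free then every round robin rule with bounded active runs is optimal. For $\beta<1$, the evidence in [9] is numerical, and we know of no later optimality theorem for the discounted problem.

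Several related models lack one of the features present here. In the channel models of [1,2,4], the hidden state evolves independently of the actions and arms never leave. The restart condition for indexability in [3] concerns arms reset by the *active* action. Weber [10] gives optimal priority rules for jobs with monotone hazard rates on parallel machines, but those jobs keep their state while waiting. Luby, Sinclair and Zuckerman [5] show that a fixed restart cutoff is optimal for a single job, which is the analogue of our problem with one arm.

### 1.1. Main Contributions and Paper Structure

Section 2 formulates the model for an arbitrary strictly decreasing sequence of completion probabilities. Section 3 extends the index formula of [9] to this setting and expresses the performance of any policy as a sum of nonnegative losses.

Section 4 contains our main result, Theorem 4.2. For identical arms started in the initial state, the Whittle rule is optimal for every $0<\beta<1$ and any number of sensors. The difficulty is to show that it never pays to idle a sensor in order to reset an arm earlier than the index prescribes. The rule is not optimal from every state, so the proof has to use the structure of the states that can be reached. Section 4 also gives an exact result for a class of heterogeneous arms (Theorem 4.7) and a bound for all heterogeneous arms (Proposition 4.8).

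Section 5 shows by example that Theorem 4.2 of [9] does not extend to $\beta<1$ without a restriction on the arms. Section 6 concludes.

## 2. PROBLEM DESCRIPTION AND MARBP FORMULATION

There are $N$ independent arms. At most $M$ of them, $1\le M\le N$, may be active in each slot $t=0,1,\dots$. Arm $n$ has a completion reward $r_n>0$, an activation cost $c_n\ge0$ and completion probabilities
$$1>h_{n,0}>h_{n,1}>\cdots>0 .$$

The state of an uncompleted arm is its *age*, the number of consecutive slots for which it has just been active.

- If arm $n$ is active at age $j$, the controller pays $c_n$. With probability $h_{n,j}$ the arm is completed, yields $r_n$ and leaves. Otherwise its age becomes $j+1$.
- If the arm is passive (it *rests*), it yields nothing and its age becomes $0$.

As in [9], **all arms have age $0$ at time $0$**. We fix $0<\beta<1$. We write $V^\pi$ for the expected discounted net reward of a nonanticipative, possibly randomised, policy $\pi$, and put $V^*=\sup_\pi V^\pi$.

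The model of [9], with exposure probability $\phi\in(0,1)$ and misdetection probability $\alpha\in(0,1)$, is the case
$$h_j=\frac{(1-\alpha)\alpha^j\phi}{1-\phi+\alpha^j\phi}. \tag{1}$$
More generally, a target may draw a hidden detection probability $\Theta\in[0,1)$ from any nondegenerate law, keep it while watched, and redraw it when not watched. Then $h_j=\mathsf E[\Theta(1-\Theta)^j]/\mathsf E[(1-\Theta)^j]$, which decreases strictly by the Cauchy–Schwarz inequality.

### 2.1. Single-Bandit Problem: Definition

Consider one arm, drop its label, and add a charge $\lambda\in\mathbb R$ per activation. Its value function is the unique bounded solution of the dynamic programming (DP) equation
$$V_j(\lambda)=\max\{\beta V_0(\lambda),\ rh_j-c-\lambda+\beta(1-h_j)V_{j+1}(\lambda)\}. \tag{2}$$
Let $\mathcal A(\lambda)$ be the set of ages at which the second term is strictly larger.

**DEFINITION 2.1.** The arm is *indexable* if $\mathcal A(\lambda)$ decreases from the set of all ages to $\emptyset$ as $\lambda$ increases. The *Whittle index* $\nu_j$ is the charge at which $j$ leaves $\mathcal A(\lambda)$.

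## 3. WHITTLE INDEX EXISTENCE AND LOSS CHARACTERIZATION

Put $S_j=\prod_{i<j}(1-h_i)$. For $\theta\ge0$, define
$$\Phi_j(\theta)=\sum_{i\ge j}\beta^{i-j}\frac{S_i}{S_j}(h_i-\theta)^+,\qquad 
\kappa(\theta)=\frac{r(1-\beta)}{1-\beta+\beta^2\Phi_0(\theta)},$$
$$\Lambda(\theta)=\kappa(\theta)\,[\theta-\beta\Phi_0(\theta)]-c .$$
In the special case (1), the following result is due to Villar [9, Theorems 3.1 and 3.5].

**THEOREM 3.1.** *The arm is indexable and $\nu_j=\Lambda(h_j)$. In particular $\nu_0=rh_0-c$, and $\nu_j$ is strictly decreasing in $j$.*

**PROOF.** We treat resting as a retirement option, in the manner of [12]. Since
$$\Lambda(\theta)+c=\frac{r(1-\beta)}{\beta}\left[\frac{1-\beta+\beta\theta}{1-\beta+\beta^2\Phi_0(\theta)}-1\right],$$
the function $\Lambda$ increases strictly and continuously from $\Lambda(0)<0$ to $\infty$.

Let $\lambda=\Lambda(\theta)$ and suppress the argument $\theta$. Set $u=\beta\kappa\Phi_0/(1-\beta)$ and $V_j=u+\kappa\Phi_j$. The definitions give
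$$\beta V_0=u,\qquad r-\beta u=\kappa,\qquad c+\lambda+(1-\beta)u=\kappa\theta .$$
The two terms in (2) are therefore
$$u\qquad\text{and}\qquad u+\kappa\,[\,h_j-\theta+\beta(1-h_j)\Phi_{j+1}\,]. \tag{3}$$
If $h_j>\theta$, the bracket equals $\Phi_j>0$. Otherwise it equals $h_j-\theta\le0=\Phi_j$. Thus $V_j$ solves (2), and $\mathcal A(\lambda)=\{j:\Lambda(h_j)>\lambda\}$.

At $\lambda=\Lambda(0)$ every age is active. Lowering the charge by $s>0$ adds $sW_j$ to the value of permanent activation, where $W_j=\sum_{i\ge j}\beta^{i-j}S_i/S_j\ge W_0$. This increases $V_j-\beta V_0$, so every age remains active. ■

### 3.1. The Loss of a Policy

An arm with $rh_0\le c$ is never worth activating and has no positive index. We discard such arms from now on.

Let $g\in(0,h_0)$ be the root of $\Lambda$, and put
$$L=\#\{j:h_j>g\}\in\{1,2,\dots,\infty\},\qquad \kappa=\kappa(g),\qquad v=V_0(0).$$
Thus $\nu_j>0$ exactly when $j<L$. We call $L$ the *cutoff*. Define
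$$\varepsilon_j=(h_j-g)^+,\quad \eta_j=(g-h_j)^+,\quad \delta_j=\Phi_j(g),\quad \zeta_j=\varepsilon_j-(1-\beta+\beta h_j)\delta_j .$$
Then
$$\delta_j=\varepsilon_j+\beta(1-h_j)\delta_{j+1},\qquad \kappa\delta_0=(1-\beta)v. \tag{4}$$
The following elementary facts are proved in the Appendix.

**LEMMA 3.2.** *The sequence $\delta_j$ is nonincreasing and $\beta\delta_0\le g$. Moreover, $0\le\zeta_j\le\varepsilon_j-\beta g\delta_{j+1}$ for all $j$.*

**LEMMA 3.3.** *Let $j(n,t)$ be the age of arm $n$ in slot $t$. For every policy $\pi$,*
$$\sum_n v_n-V^\pi=\mathsf E^\pi\sum_{t\ge0}\beta^t\Big[\sum_{n\text{ resting}}\kappa_n\delta_{n,j(n,t)}+\sum_{n\text{ active}}\kappa_n\eta_{n,j(n,t)}\Big], \tag{5}$$
*where the inner sums run over uncompleted arms.*

**PROOF.** By (3), at $\lambda=0$ the passive term of (2) falls short of $V_j(0)$ by $\kappa\delta_j$, and the active term falls short by $\kappa\eta_j$. Multiply these identities by $\beta^t$, take expectations, and sum over arms and slots. The bounded value terms telescope. ■

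## 4. OPTIMALITY PROPERTIES OF THE WHITTLE INDEX RULE

**DEFINITION 4.1.** The *Whittle rule* activates all arms of positive index if there are at most $M$ of them. Otherwise it activates $M$ arms of largest index, breaking ties arbitrarily. Its value is denoted by $V^W$.

For identical arms, the rule activates the youngest arms of age below $L$, up to a total of $M$.

**THEOREM 4.2.** *Suppose that the arms are identical and all start at age $0$. Then $V^W=V^*$ for every $0<\beta<1$ and every $1\le M\le N$.*

The initial condition matters. Take $M=1$, $c=0$ and $L<\infty$, and start two arms at age $L$. The Whittle rule idles in the first slot. Suppose that we activate one arm instead and follow the rule afterwards. A failure costs nothing, since one of the two arms must rest in the next slot anyway. A success gives $r+\beta v>2\beta v$, which exceeds the value of idling.

### 4.1. DP Analysis and Proof of Theorem 4.2

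A state $x$ is the multiset of ages of the uncompleted arms. We write $|x|$ for its size, and $x+b$ for $x$ with one more arm of age $b$.

After dividing (5) by $\kappa$, we must minimise a discounted *loss*, in which resting at age $j$ costs $\delta_j$ and activating costs $\eta_j$. Let $R^k(x)$ be the minimal expected discounted loss over $k$ slots, with $R^0=0$. The marginal loss due to an extra arm of age $b$ is
$$X^k_b(y)=R^k(y+b)-R^k(y).$$
An action is *youngest-first* if it activates the $i$ youngest arms for some $0\le i\le M$.

We first reduce the problem to youngest-first actions and describe the states they can reach. We then bound marginal losses on those states tightly enough to rule out idling.

**LEMMA 4.3.** *For every $k\ge0$ and every state $y$:*

*(a) $X^k_b(y)\ge0$;*

*(b) $X^k_b(y)-\delta_b$ is nondecreasing in $b$;*

*(c) some youngest-first action attains $R^{k+1}(y)$.*

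**PROOF.** From $y$ one can follow an optimal policy for $y+b$ by simulating the extra arm. Losses are nonnegative, so (a) follows.

Part (b) holds for $k=0$ by Lemma 3.2. Assume it for $k$. By (4),
$$P_b(z):=\eta_b-\delta_b+\beta(1-h_b)X^k_{b+1}(z)=g-1+(1-h_b)\big[1+\beta\big(X^k_{b+1}(z)-\delta_{b+1}\big)\big].$$
The last bracket is nondecreasing in $b$ and is at least $1-\beta\delta_0>0$. Hence $P_b(z)$ is nondecreasing in $b$.

In state $y+b$, fix the actions of the arms of $y$. Let $C$ be their immediate loss and $z$ their random next state. The total loss minus $\delta_b$ equals $C+\beta\mathsf ER^k(z+0)$ if the extra arm rests, and $C+\mathsf E[\beta R^k(z)+P_b(z)]$ if it is active. Both expressions are nondecreasing in $b$. Minimising over actions gives (b) for $k+1$.

For (c), suppose that exactly one of two arms of ages $a<b$ is active, and let $C$ and $z$ refer to the remaining arms. The total loss is
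$$C+\delta_a+\delta_b+\mathsf E[\beta R^k(z+0)+P_j(z+0)],$$
where $j\in\{a,b\}$ is the active age. This is minimised by $j=a$, and repeated exchanges give (c). ■

Call $x$ *staggered* if, for each integer $0\le a<\max x$, at most $M$ of its arms have an age different from $a$. The initial state and the empty state are staggered, because the condition is vacuous.

Call $x$ *overloaded* if more than $M$ of its arms have age below $L$. Let $m(x)$ be the $M$th smallest age in $x$, with $m(x)=\infty$ if $|x|<M$.

**LEMMA 4.4.** *Let $x$ be staggered.*

*(a) Every submultiset of $x$ is staggered, and so is every successor of $x$ under a youngest-first action.*

*(b) If $x$ is not overloaded, neither is any successor under the Whittle rule, and $R^k(x)=0$ for all $k$.*

*(c) If $x$ is overloaded, then $m(x)(|x|-M)<M$, and every successor $x'$ under the Whittle rule satisfies $m(x')\ge m(x)$.*

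**PROOF.** (a) The first claim is immediate. Let $x'$ be a successor and let $a<\max x'$. If $a=0$, the arms of nonzero age have just been active, so there are at most $M$ of them.

If $a\ge1$, some arm older than $a-1$ was active. Hence $a-1<\max x$ and all arms of age $a-1$ were active. Every arm of $x'$ with age different from $a$ therefore had an age different from $a-1$ in $x$. There are at most $M$ such arms.

(b) The rule activates exactly the arms of age below $L$, at zero loss. If no arm has age at least $L$, then $|x|\le M$. Otherwise at most $M$ arms have an age different from $L-1$, while those of age $L-1$ leave or reach age $L$. In both cases the successor is not overloaded. Iterating gives $R^k(x)=0$.

(c) Put $m=m(x)$ and $d=|x|-M$. We may assume $m\ge1$. Each of the ages $0,\dots,m-1$ is held by at least $d$ arms, and fewer than $M$ arms hold these ages in total. Thus $md<M$.

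The arms of $x'$ with age below $m$ are the $d$ rested arms and the survivors among those aged at most $m-2$ in $x$. At least $d$ arms of $x$ have age $m-1$, so the number of arms aged below $m$ does not increase. It therefore stays below $M$. ■

Call a pair $(y,A)$ *regular* if $y+A$ is staggered and no age in $y$ exceeds $A$. Call $y$ *full* if $m(y)<L$. For a regular pair and any $0\le a<A$, at most $M-1$ arms of $y$ have an age different from $a$. This has three consequences.

- **(F1)** The state $y+b$ is staggered for every $b\le A$. If $y$ is not full, then $X^k_b(y)=0$ for these $b$, by Lemma 4.4(b).
- **(F2)** If $y$ is full, then $m(y)\in\{A-1,A\}$. Otherwise $M$ arms of $y$ would be younger than $A-1$.
- **(F3)** Let $y$ be full and put $m=m(y)$. Let $\hat y$ be the random successor of $y$ when only its $M-1$ youngest arms are active. Then $\hat y+(m+1)$ is a youngest-first successor of $y+A$, so $(\hat y,m+1)$ is regular. If $\hat y$ is full, (F2) gives $m(\hat y)\in\{m,m+1\}$.

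We shall prove the following statement by induction on $k$.

> $(\mathrm H_k)$: for $1\le i\le k$, the Whittle action attains $R^i(x)$ at every staggered state $x$.

Assume $(\mathrm H_k)$. Let $1\le i\le k$, let $(y,A)$ be regular with $y$ full, and put $m=m(y)$. Define
$$Y^i(y)=X^i_A(y)-\delta_A,\qquad D^i_b(y)=X^i_b(y)-Y^i(y)\quad(b\le A).$$
In both $y$ and $y+A$, the Whittle rule activates the $M$ youngest arms of $y$. Writing $y'$ for the Whittle successor of $y$, we obtain
$$Y^i(y)=\beta\,\mathsf EX^{i-1}_0(y')\ge0. \tag{6}$$
In particular, $Y^i$ and $D^i_b$ do not depend on $A$.

Write $\vee$ for maximum and $\wedge$ for minimum. In state $y+b$, the rule activates the $M-1$ youngest arms of $y$ and one further arm, of age $b\wedge m$. Hence
$$R^i(y+b)=C+\delta_{b\vee m}+\beta\,\mathsf E\big[R^{i-1}(\hat y)+(1-h_{b\wedge m})X^{i-1}_{(b\wedge m)+1}(\hat y)\big],$$
where $C$ is the resting loss of the arms of $y$ beyond the $M$th. Subtracting the same equation for $b=A$ gives
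$$D^i_b(y)=\delta_b\quad(m\le b\le A),\qquad D^i_b(y)=\delta_m+\beta\,\mathsf EZ_b\quad(b<m), \tag{7}$$
where
$$Z_b=(1-h_b)X^{i-1}_{b+1}(\hat y)-(1-h_m)X^{i-1}_{m+1}(\hat y).$$
If $i=1$ or $\hat y$ is not full, then $Z_b=0$. Otherwise
$$Z_b=(1-h_b)D^{i-1}_{b+1}(\hat y)-(1-h_m)\delta_{m+1}-(h_b-h_m)Y^{i-1}(\hat y). \tag{8}$$

The next lemma is the central estimate. It rests on the fact that a staggered state with large $m$ has few surplus arms, so that its overload ends quickly.

**LEMMA 4.5.** *Assume $(\mathrm H_k)$. Let $1\le i\le k$, let $(y,A)$ be regular with $y$ full, and let $\mu$ be an integer with $1\le\mu\le m=m(y)$. Put*
$$\Gamma_\mu=\delta_\mu+\mu\zeta_\mu,\qquad B_\mu=\delta_{\mu+1}+\frac{\beta\Gamma_\mu}{\mu g}.$$
*Then:*

*(a) $D^i_b(y)\le\delta_\mu+(\mu-b)\zeta_\mu$ for $0\le b\le\mu$;*

*(b) $Y^i(y)\le\beta\Gamma_\mu/(\mu g)$;*

*(c) $D^i_b(y)\ge\delta_{b\vee m}-\beta B_\mu\delta_b$ for $0\le b\le A$.*

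**PROOF.** We keep $\mu$ fixed. By (F3), whenever $i>1$ and $\hat y$ is full, the pair $(\hat y,m+1)$ satisfies the hypotheses with $i-1$ and the same $\mu$.

(a) We use induction on $i$. The case $b=\mu$ follows from Lemma 4.3(b), since $\mu\le A$. Let $b<\mu$. On outcomes where $Z_b=0$, we have $\delta_m+\beta Z_b\le\delta_\mu$. On the other outcomes, (4), (6), (8) and the induction hypothesis give
$$\begin{aligned}\delta_m+\beta Z_b&\le\varepsilon_m+\beta(1-h_b)D^{i-1}_{b+1}(\hat y)\\
&\le\varepsilon_\mu+\beta(1-h_\mu)\big[\delta_\mu+(\mu-b-1)\zeta_\mu\big]\\
&\le\delta_\mu+(\mu-b)\zeta_\mu .\end{aligned}$$
The last step uses $\varepsilon_\mu+\beta(1-h_\mu)\delta_\mu=\delta_\mu+\zeta_\mu$. Taking expectations in (7) proves (a).

(b) Put $x=y+A$. Its Whittle successor is $x'=y'+0$. If $i=1$ or $x'$ is not overloaded, then $X^{i-1}_0(y')=0$.

Otherwise Lemma 4.4 shows that $x$ is overloaded and that $m(x')\ge m(x)\ge\mu$. Write $y'=w+A'$, where $A'=\max y'$. Both $(w,A')$ and $(w+0,A')$ are regular, and $w+0$ is full with $m(w+0)=m(x')$. Adding and subtracting $R^{i-1}(w+0)$ gives
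$$X^{i-1}_0(y')=Y^{i-1}(w+0)+\big[\delta_{A'}+X^{i-1}_0(w)-X^{i-1}_{A'}(w)\big].$$

The bracket is at most $\Gamma_\mu$. Indeed, if $w$ is full, the bracket is $D^{i-1}_0(w)$, and (a) applies because $m(w)\ge m(x')\ge\mu$. If $w$ is not full, the bracket is $\delta_{A'}\le\delta_\mu$, by (F1) and $A'\ge m(x')$.

The pair $(w+0,A')$ is obtained from $x'$ just as $(y,A)$ is obtained from $x$, by separating an oldest arm. We can therefore iterate (6) and obtain
$$Y^i(y)\le\beta\,\Gamma_\mu\,\mathsf EU,$$
where $U$ is the number of times $t\ge1$ at which the Whittle trajectory from $x$ is overloaded.

If $x$ is not overloaded, then $U=0$. Otherwise put $d=|x|-M$, so that $1\le d<M/\mu$ by Lemma 4.4(c). The overloaded times form an initial interval. In each of them $M$ arms are active, all with completion probability above $g$.

Generate the outcomes from a sequence of independent uniform variables, $M$ per slot, completing an active arm when its variable is below its completion probability. Let $\tau$ be the position in this sequence of the $d$th variable below $g$. Overload at time $t$ requires fewer than $d$ earlier completions, and hence $\tau>tM$. Therefore
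$$\mathsf EU\le\frac{\mathsf E\tau}{M}=\frac{d}{Mg}\le\frac1{\mu g}.$$

(c) We again use induction on $i$. By (7), it suffices to show that $Z_b\ge-B_\mu\delta_b$ for $b<m$. This is clear when $Z_b=0$. Otherwise (F3) and the induction hypothesis give
$$D^{i-1}_{b+1}(\hat y)\ge\delta_{m+1}-\beta B_\mu\delta_{b+1}.$$
Also $0<h_b-h_m\le\varepsilon_b$, because $m<L$. By (8), part (b) and (4),
$$\begin{aligned}Z_b&\ge-(h_b-h_m)\big[\delta_{m+1}+Y^{i-1}(\hat y)\big]-\beta(1-h_b)B_\mu\delta_{b+1}\\
&\ge-B_\mu\big[\varepsilon_b+\beta(1-h_b)\delta_{b+1}\big]=-B_\mu\delta_b .\qquad\blacksquare\end{aligned}$$

**PROOF OF THEOREM 4.2.** Statement $(\mathrm H_0)$ is vacuous. Assume $(\mathrm H_k)$, and consider a staggered state $x$ with $k+1$ slots remaining. If $x$ is not overloaded, the Whittle rule has zero loss and is optimal.

Suppose that $x$ is overloaded. By Lemma 4.3(c), it suffices to show for each $0\le i<M$ that activating the $i+1$ youngest arms is at least as good as activating the $i$ youngest.

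Let $a<L$ be the age of the $(i+1)$th youngest arm. Let $z$ be the random next state of all the other arms, which has the same law under both actions. By Lemma 4.4(a), the pair $(z,a+1)$ is regular. Activating the additional arm reduces the expected loss by $\mathsf EG$, where
$$G=\delta_a+\beta\big[X^k_0(z)-(1-h_a)X^k_{a+1}(z)\big].$$
We show that $G\ge0$ for every outcome.

If $k=0$ or $z$ is not full, then $G=\delta_a\ge0$. Otherwise (4) and (6) give
$$G=\varepsilon_a+\beta D^k_0(z)+\beta h_aY^k(z)\ge\varepsilon_a+\beta D^k_0(z).$$
Put $m=m(z)$, so that $m\ge a$ by (F2). If $m=0$, then $D^k_0(z)=\delta_0\ge0$ by (7). If $m\ge1$, apply Lemma 4.5(c) with $\mu=m$ and use $\beta\delta_0\le g$:
$$D^k_0(z)\ge\delta_m-gB_m=\Big(1-\frac\beta m\Big)\delta_m-g\delta_{m+1}-\beta\zeta_m .$$
Lemma 3.2 now yields
$$G\ge\varepsilon_a-\beta g\delta_{m+1}-\zeta_m\ge\varepsilon_a-\varepsilon_m\ge0 .$$
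This proves $(\mathrm H_{k+1})$.

The Whittle trajectory from the initial state remains staggered. The rule therefore minimises the expected loss over $k$ slots for every $k$. Letting $k\to\infty$ in (5) gives $V^W=V^*$. ■

### 4.2. Discount Factors Close to One

When $\beta=1$ and $c=0$, the total reward criterion does not distinguish between finite cutoffs. Theorem 4.2 singles one out. Let $T_n$ be the slot in which arm $n$ is completed, with $T_n=\infty$ if it never is.

**COROLLARY 4.6.** *Suppose that the arms are identical, $c=0$ and $h_j\to0$. Let $g^*$ be the positive root of*
$$\theta=\sum_jS_j(h_j-\theta)^+,$$
*and put $L^*=\#\{j:h_j\ge g^*\}$. Consider the rule that activates the youngest arms of age below $L^*$, up to a total of $M$. This rule is optimal for all $\beta<1$ sufficiently close to $1$, and it minimises $\mathsf E\sum_nT_n$. Moreover, $L^*=1$ if and only if $h_1<h_0/2$.*

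**PROOF.** For $\theta>0$ the sum has finitely many nonzero terms. It is continuous, nonincreasing and positive near $0$, so $g^*$ exists and is unique.

Since $c=0$, the threshold $g$ solves $g=\beta\Phi_0(g)$. For $0<\theta<h_0$, the quantity $\beta\Phi_0(\theta)$ increases strictly to the displayed sum as $\beta\uparrow1$. Hence $g<g^*$ and $g\to g^*$. Thus $L=L^*$ for $\beta$ close to $1$, and Theorem 4.2 applies.

For any policy, monotone convergence gives
$$\frac{Nr-V^\pi}{r(1-\beta)}=\mathsf E^\pi\sum_n\frac{1-\beta^{T_n}}{1-\beta}\ \uparrow\ \mathsf E^\pi\sum_nT_n ,$$
which proves the second claim. Finally, evaluating the defining equation at $\theta=h_1$ shows that $h_1<g^*$ exactly when $h_1<h_0-h_1$. ■

### 4.3. Heterogeneous Arms

If every arm has cutoff $L_n=1$, the Whittle rule is the 1-limited Round Robin rule of [9], with priority given by $r_nh_{n,0}-c_n$. By Theorem 3.1, $\nu_{n,1}\to-c_n$ as $\beta\uparrow1$. This case therefore arises for all $\beta$ close to $1$ whenever all costs are positive.

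**THEOREM 4.7.** *Suppose that $h_{n,0}=q$ and $L_n=1$ for all $n$. Rewards, costs and later completion probabilities may differ between arms. Then $V^W=V^*$ for every $1\le M\le N$.*

**PROOF.** Here $v_n=\nu_{n,0}/(1-\beta^2(1-q))$, so $v_n$ and $\nu_{n,0}$ order the arms in the same way. Label the arms so that $v_1\ge\dots\ge v_N$, and put $v_{N+1}=0$.

Let $K_{k,t}$ be the number of arms among the first $k$ that rest at age $0$ in slot $t$. By (4) and (5),
$$\sum_nv_n-V^\pi\ge(1-\beta)\sum_{k=1}^N(v_k-v_{k+1})\sum_t\beta^t\,\mathsf E^\pi K_{k,t},$$
with equality under the Whittle rule. Fix $k$ with $v_k>v_{k+1}$. It suffices to show that the rule minimises each $\mathsf EK_{k,t}$.

Let $N_t$ be the number of the first $k$ arms present at the start of slot $t$. Under any policy $K_{k,0}\ge(k-M)^+$. For $t\ge1$ we have $K_{k,t}\ge(N_{t-1}-2M)^+$, since at most $2M$ arms are activated in slots $t-1$ and $t$. Each activation succeeds with probability at most $q$, so
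$$\mathsf EK_{k,t}\ge\mathsf E\big(k-2M-\mathrm{Bin}(M(t-1),q)\big)^+ .$$

The Whittle rule attains the bound at $t=0$. Let $f_t$ be the number of the first $k$ arms that have age $0$ in slot $t$. Under the rule,
$$K_{k,t}=(f_t-M)^+,\qquad f_{t+1}=N_t-\min(M,f_t),\qquad N_t-f_t\le M .$$
If $N_t\ge2M$, then $M$ of these arms are activated at age $0$, and $K_{k,t+1}=N_t-2M$. If $N_t<2M$, then $f_{t+1}\le M$, and $K_{k,t+1}=0$. Hence the binomial bound is attained for every $t\ge1$. ■

With no restriction on the arms, we have the following discounted counterpart of [9, Theorem 4.2].

**PROPOSITION 4.8.** *For arbitrary arms as in Section 2,*
$$V^*-V^W\le\frac{1-\beta^2}{\beta M}\Big(\sum_n\frac1{h_{n,0}}\Big)\sum_nr_n .$$

**PROOF.** By (5), $V^*\le\sum_nv_n$. The Whittle rule incurs a loss in (5) only in slots with $M$ active arms. The loss in such a slot is at most $\sum_n\kappa_n\delta_{n,0}\le(1-\beta)\sum_nr_n$.

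Lemma 3.2 gives $g_n\ge\beta(h_{n,0}-g_n)$. Every activation of arm $n$ under the rule succeeds with probability above $g_n$. Its expected number of activations is therefore at most $1/g_n\le(1+\beta)/(\beta h_{n,0})$. Summing over $n$ and dividing by $M$ bounds the expected number of slots with $M$ active arms. ■

## 5. EXAMPLES

Both examples belong to the model (1), with $N=2$, $M=1$ and zero costs. Together they show that neither hypothesis of Theorem 4.7 can be dropped, that Theorem 4.2 can fail when only the rewards differ, and that the order $1-\beta$ in Proposition 4.8 is exact.

### 5.1. Example #1: Different Initial Probabilities

Take $\alpha_1=\alpha_2=1/8$, $\phi_1=4/7$, $\phi_2=2/7$, $r_1=2$, $r_2=3$ and $\beta^2>2/3$. Then
$$(h_{1,0},h_{1,1})=(1/2,\,1/8),\qquad (h_{2,0},h_{2,1})=(1/4,\,1/24),$$
and both cutoffs equal $1$. We have
$$\nu_{1,0}=1>\frac34=\nu_{2,0},\qquad v_1=\frac2{2-\beta^2}<\frac3{4-3\beta^2}=v_2 .$$
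The Whittle rule gives the even slots to arm 1 and the odd slots to arm 2, and earns $v_1+\beta v_2$. The opposite assignment earns $v_2+\beta v_1$. Hence $V^*-V^W\ge(1-\beta)(v_2-v_1)>0$, and $v_2-v_1\to1$ as $\beta\uparrow1$.

### 5.2. Example #2: Different Rewards

Take $\alpha=1/2$ and $\phi=2/3$ for both arms, with $r_1=20$ and $r_2=1$. Then $(h_0,h_1,h_2)=(1/3,1/4,1/6)$ and $g^*=3/16$, so both cutoffs equal $2$ for $\beta$ close to $1$. An arm operated alone with this cutoff has $\mathsf ET=10/3$.

Since $\nu_{1,1}\to0$, for $\beta$ close to $1$ the Whittle rule starts with arm 1 and alternates while both arms are present. Thus
$$\mathsf ET_1=\frac23\Big(2+\frac13\cdot\frac{10}3+\frac23\,\mathsf ET_1\Big),$$
which gives $\mathsf ET_1=56/15$ and $\mathsf E[20T_1+T_2]\ge224/3$.

Completing arm 1 first and then arm 2, each with cutoff $2$, gives $\mathsf E[20T_1+T_2]=200/3+23/3=223/3$. Each of the two policies has value
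$$21-(1-\beta)\,\mathsf E[20T_1+T_2]+o(1-\beta).$$
Therefore $\liminf_{\beta\uparrow1}(V^*-V^W)/(1-\beta)\ge1/3$.

## 6. CONCLUDING REMARKS

For identical reinitialising arms started at age $0$, the discounted problem is solved by one number, the cutoff $L$ of a single arm operated alone. The same cutoff is optimal however many arms compete for the sensors. Youngest-first operation staggers the resets so that overload, once ended, never returns. It also ends the overload too quickly for an early reset to pay.

For heterogeneous arms our results are partial. The Whittle rule is optimal under the conditions of Theorem 4.7 and is within $O(1-\beta)$ of optimal in general, but we have not identified an optimal discounted policy for arbitrary arms. One open question is whether Theorem 4.7 extends to unequal initial probabilities when $h_{n,0}$ and $v_n$ order the arms in the same way.

## APPENDIX

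### Proof of Lemma 3.2

The equation $\Lambda(g)=0$ reads $\kappa(g-\beta\delta_0)=c\ge0$, so $\beta\delta_0\le g$.

The function $f(h)=(h-g)^+/(1-\beta+\beta h)$ is nondecreasing, and
$$\delta_j=\sum_{i\ge j}\frac{\beta^{i-j}S_i-\beta^{i+1-j}S_{i+1}}{S_j}\,f(h_i).$$
The weights are nonnegative and sum to $1$. Hence $\delta_j\le f(h_j)$, which says that $\zeta_j\ge0$.

By (4), $\zeta_j=\beta(1-h_j)(\delta_j-\delta_{j+1})$, so $\delta_j\ge\delta_{j+1}$.

If $j<L$, then $h_j>g$, and
$$\varepsilon_j-\zeta_j=(1-\beta+\beta h_j)\delta_j\ge\beta g\delta_{j+1}.$$
If $j\ge L$, then $\varepsilon_j=\zeta_j=\delta_{j+1}=0$. ■
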